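# A Converse to Perturbation-Based PAC-Bayes: Generalization of pooling and persistence layers on learned linear scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation-based PAC-Bayes shows that a model generalizes if weight noise barely changes its output. We prove a converse for models that apply a fixed bounded function to scores computed by a shared linear layer. The function is otherwise arbitrary and may read any number of scores, so the result covers pooling rules and persistent homology with a learned linear filtration. Suppose that, for weights of constant norm and unit-bounded features of any dimension, the largest margin at which $m$ inputs can be shattered is at most $Am^{-\alpha}$. We show that Gaussian weight noise of variance $1/m$ then changes the output by $O_\alpha(Am^{-\alpha}\log(em))$ in expectation, regardless of the number of scores. The reverse implication holds without the logarithm. Thus an isotropic Gaussian posterior recovers every such fat-shattering bound up to logarithmic factors. The converse also yields a chain rule: if the fixed layers of a stack each have the rate $m^{-1/2}$ on top of a linear layer, their constants multiply, up to one logarithm per layer. As an application, we determine, up to a doubly logarithmic factor in the degree, the capacity of the mean death time under a learned linear edge filtration on each connected graph.

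## 1 Introduction

Many graph models score nodes or edges with shared weights and pass the scores to a fixed algorithm. That algorithm may be an average, a maximum, a sorting step, or persistent homology (PH) followed by a vectorization [7, 8, 9]. It reads one score per node or edge, so its arity is unbounded. We would like to know when such a model generalizes at a rate independent of the size of the graph.

The usual method is to perturb the weights and bound the change in the output [2, 3]. Brilliantov, Souza and Garg [1] organize this method into general conditions that survive composition, and apply them to graph neural networks (GNNs) and to PH with fixed filtrations. They leave learnable filtrations and tightness open. Their conditions are sufficient, which raises a more basic question. When a perturbation analysis fails, is the fault in the model or in the method?

We answer this question for a linear scoring layer followed by any fixed bounded function. Theorem 1 compares the margin at which the model can shatter $m$ inputs with its response to weight noise of variance $1/m$. Under power-law decay, the two agree up to a factor of order $\log m$. The comparison holds for each function separately, and hence for each graph and each readout. It assumes no symmetry, convexity or continuity.

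The main difficulty is to avoid any dependence on the number $n$ of scores. Noise of size $\sigma$ can move some scores by about $\sigma\sqrt{\log n}$, with arbitrary correlations, so a union bound gives nothing for unbounded $n$. We instead split a perturbation into steps that are rare in every coordinate, conditionally on their starting points. Each step is harmless unless the model can shatter many inputs.

Table 1: Results of this paper.

| **Section 3: Necessity of noise stability** | |
|---|---|
| Capacity and noise response control each other | Thm. 1, Cor. 1 |
| Gaussian PAC-Bayes recovers power-law capacity bounds | Cor. 2 |
| Graph-by-graph capacity of a persistence layer | Cor. 3 |
| **Section 4: Composition** | |
| Chain rule for stacks of fixed layers | Thm. 2 |
| The inner class's statistical rate alone does not suffice | Prop. 1 |

**The contributions** are:

(Converse) For fixed modules on learned linear scores, polynomially decaying worst-case capacity forces stability under weight noise, with constants free of the number of scores and the feature dimension.

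(Composition) Bounds of order $m^{-1/2}$ for individual fixed layers can be combined into a bound for their stack, however the individual bounds were obtained.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$.

**Modules.** A *module* is a Borel function $\Phi:[0,1]^n\to[0,1]$. Let $\mathcal M$ be a family of modules, possibly of different arities. An *input* $x=(\Phi,x_1,\dots,x_n)$ consists of a module $\Phi\in\mathcal M$ and features $x_v\in\mathbb R^d$ with $\|x_v\|_2\le1$. The model is

$$h_w(x)=\Phi\big(\operatorname{clip}\langle w,x_1\rangle,\dots,\operatorname{clip}\langle w,x_n\rangle\big),\qquad w\in\mathbb R^d,$$

where clip is the projection onto $[0,1]$. The module belongs to the input because it encodes the graph.

**Persistent homology on graphs.** Scores on the vertices or edges of a graph $G$ determine the order in which they enter a filtration. A persistence diagram records when components and cycles appear and disappear. Any fixed Borel readout of the ordinary or extended diagrams with values in $[0,1]$ defines a module $\Phi_G$. This includes PersLay [7] with a fixed bounded classification head. Learning $w$ then means learning the filtration.

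**Capacity.** Inputs $x^1,\dots,x^m$ are *shattered with margin $\gamma$ at norm $B$* if there are levels $z_i\in\mathbb R$ such that, for every $y\in\{\pm1\}^m$, some $w$ with $\|w\|_2\le B$ satisfies

$$y_i\big(h_w(x^i)-z_i\big)\ge\gamma\quad\text{for all }i.$$

For real $m>0$, let $\kappa_B(m)$ be the supremum of the margins at which some $\lceil m\rceil$ inputs, in some dimension $d$, are shattered at norm $B$. It is zero if there is no such margin. We write $\kappa=\kappa_4$.

The function $\kappa_B$ is nonincreasing. It is the inverse of the fat-shattering dimension, which governs distribution-free learnability [10]. Averaging over $y$ shows that $\kappa_B(m)$ is at most the worst-case Rademacher complexity on $m$ inputs.

**Noise response.** For $u\sim\mathcal N(0,I_d)$, define

$$\omega_G(\sigma)=\sup_{d,\,x,\,w}\ \mathbb E\,|h_{w+\sigma u}(x)-h_w(x)|.$$

We also need a larger class of noises. A random $f'\in[0,1]^n$ is a *$\sigma$-perturbation* of a fixed $f\in[0,1]^n$ if

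$$\mathbb P(|f'_v-f_v|>\theta)\le2e^{-\theta^2/(2\sigma^2)}\quad\text{for all }v\in[n],\ \theta>0.$$

Only the marginals are constrained, and they need not be centered. Let $\omega(\sigma)$ be the supremum of $\mathbb E|\Phi(f')-\Phi(f)|$ over $\Phi\in\mathcal M$, all $f$, and all $\sigma$-perturbations $f'$ of $f$. Gaussian weight noise induces a $\sigma$-perturbation of the scores, so $\omega_G\le\omega$.

**PAC-Bayesian analysis.** We use the following standard bound, combined with Pinsker's inequality.

**Lemma 1** (Maurer [6]). *Fix a prior $P$, a loss with values in $[0,1]$, $m\ge8$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $m$ i.i.d. samples, every posterior $Q$ satisfies*

$$\mathbb E_QL\le\mathbb E_Q\hat L+\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(2\sqrt m/\delta)}{2m}},$$

*where $L$ and $\hat L$ are the population and empirical losses.*

## 3 Necessity of noise stability

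We first state the comparison between capacity and noise response. We then apply it to PAC-Bayes bounds and to a persistence layer.

> **Theorem 1.** *Let $\mathcal M$ be any family of modules.*
>
> *(i) For all $B,\sigma>0$ and $m\ge4B^2/\sigma^2$,*
> $$\kappa_B(m)\le4\,\omega_G(\sigma)\le4\,\omega(\sigma).$$
>
> *(ii) For every real $m\ge1$,*
> $$\omega\!\left(\frac1{\sqrt m}\right)\le4\sum_{h\ge0}(h+3+\log_2m)\,\kappa\big(2^{h-13}m\big).$$

Part (i) is the familiar direction, and part (ii) is the new result.

*Proof sketch.* Part (i) follows from Fano's inequality. Part (ii) has three stages.

First, suppose that about $2^k$ perturbations of one point all change $\Phi$, while their squared sizes sum to at most $r^2$ in each coordinate. They can then encode $k/r^2$ labels at constant weight norm.

Second, we take independent copies of a perturbation that rarely moves any given coordinate, and reset the coordinates where copies collide. The first stage applies to what remains. The resetting is itself a rarer perturbation, so we can iterate.

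Third, a general perturbation has parts of many sizes. They cannot simply be added one at a time, because the parts already added may reveal the next. We therefore hide the perturbation in nested batches of independent copies. The batches define two paths, one starting at $f$ and one at $f'$, that meet. Each step on either path is bounded and conditionally rare, and only $O(\log m)$ steps contribute at the leading order. Appendix A gives the full proof. □

**Corollary 1** (Power laws). *Suppose that $\kappa(m)\le Am^{-\alpha}$ for all integers $m\ge1$, where $0<\alpha\le1/2$. Then, for all real $m\ge1$,*

$$\tfrac14\kappa(64m)\le\omega_G(m^{-1/2})\le\omega(m^{-1/2})\le C_\alpha Am^{-\alpha}\log(em).$$

*Moreover, $\kappa_B(m)\le C_\alpha A(B^2/m)^\alpha\log(em/B^2)$ whenever $m\ge4B^2$.*

**Discussion.** Corollary 1 turns one noise computation into a lower bound on capacity. A single perturbation with a large response rules out small power-law bounds, and no shattered set has to be constructed. The corollary also shows that capacity at norm $4$ controls capacity at all norms.

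Stability is measured one input at a time. The condition in [1, 2] asks that a single draw of the noise be harmless for all inputs at once, and that stronger condition is not necessary. For $\Phi(f)=f_1$, the capacity is $O(m^{-1/2})$ in every dimension. At $w=0$, however, the largest change over inputs is $\min\{1,\sigma\|u\|_2\}$.

Theorem 1 also applies to $q$ score channels $\langle W_j,x_v\rangle$, provided $\kappa$ is measured at Frobenius norm $4q$. Indeed, these scores are linear in the vectorization of $W$. Conversely, arbitrary features $x_{v,j}$ can be simulated by setting $x_v=q^{-1/2}(x_{v,1},\dots,x_{v,q})$ and placing $\sqrt q\,w$ in the $j$th block of $W_j$. This gives $\|W\|_F=q\|w\|_2$.

**Applying Theorem 1 to PAC-Bayes.** Consider labels $y\in\{\pm1\}$ and the logit $h_w(x)-z(x)$. Here $z$ is any fixed measurable function, such as a frozen parallel GNN. Let $L_\gamma(w)$ be the probability that $y(h_w(x)-z(x))\le\gamma$, and let $\hat L_\gamma(w)$ be its empirical frequency.

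**Corollary 2** (Gaussian posteriors suffice). *Assume the hypothesis of Corollary 1. Fix $0<\gamma\le A$, $\delta\in(0,1)$, $m\ge8$, a data distribution, and an initialization $w_0$ independent of the sample. With probability at least $1-\delta$, every $w$ satisfies*

$$L_0(w)\le\hat L_\gamma(w)+C_\alpha\sqrt{\frac{\|w-w_0\|_2^2\left(\frac A\gamma\log\frac{eA}\gamma\right)^{1/\alpha}\log m+\log\frac m\delta}{m}}.$$

*The bound follows from Lemma 1 with an isotropic Gaussian prior and posterior.*

The hypothesis says that the fat-shattering dimension at norm $4$ and margin $\gamma$ is at most $(A/\gamma)^{1/\alpha}$. The same quantity appears in the conclusion, up to logarithms. In this setting, therefore, no other technique can prove a power-law fat-shattering bound that Gaussian perturbation misses by more than logarithmic factors.

**Applying Theorem 1 to persistence.** Let $G=(V,E)$ be a connected simple graph with $|V|\ge2$ and maximum degree $\Delta$. All vertices enter at time zero, and edge $e$ enters at time $f_e$. Let $\Phi_G(f)$ be the mean of the $|V|-1$ finite death times in dimension zero, including those equal to zero. This is a PersLay with a line transformation and mean aggregation.

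**Corollary 3** (Mean death time). *For the family $\{\Phi_G\}$, with arbitrary unit-bounded edge features, put*

$$A(G)=\sup_{m\in\mathbb N}\sqrt m\,\kappa(m),\qquad\Lambda(G)=\frac1{|V|}\sum_{v\in V}\sqrt{\log(2\deg v)}.$$

*Then*

$$\frac{c\,\Lambda(G)}{\log\log(16\Delta)}\le A(G)\le C\,\Lambda(G).$$

For fixed filtrations, mean aggregation removes the diagram's cardinality from the bound of [1]. With a learned filtration, a dependence on the graph returns through its degrees. The constant $A(G)$ is bounded on all trees, including large stars. On complete graphs it is $\sqrt{\log|V|}$, up to a doubly logarithmic factor.

## 4 Composition

We now show that layers which generalize separately also generalize when stacked. Let $\mathcal M_1,\dots,\mathcal M_L$ be families of modules. A *stack* maps $f^0\in[0,1]^{n_0}$ through vectors $f^\ell\in[0,1]^{n_\ell}$, with $n_L=1$. Each coordinate of $f^\ell$ is some module of $\mathcal M_\ell$ applied to a tuple of coordinates of $f^{\ell-1}$. The widths and the wiring are arbitrary, so parallel branches are included.

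**Theorem 2** (Chain rule). *Suppose that each module in $\mathcal M_\ell$, considered on its own, satisfies $\kappa(m)\le A_\ell/\sqrt m$ for all integers $m\ge1$, where $A_\ell\ge1$. Then the family of all stacks satisfies, for all $\sigma,B>0$ and $m\ge1$,*

$$\omega(\sigma)\le\sigma\prod_{\ell=1}^LCA_\ell\log\Big(e+\frac1\sigma\Big),\qquad\kappa_B(m)\le\frac{8B}{\sqrt m}\prod_{\ell=1}^LCA_\ell\log\Big(e+\frac{\sqrt m}B\Big).$$

The hypothesis concerns generalization alone. The converse turns it into a stability statement, and stability passes from layer to layer because the definition of a perturbation allows arbitrary dependence. The product of the $A_\ell$ is unavoidable, as the maps $f\mapsto\operatorname{clip}(A_\ell f)$ show.

One might hope to prove Theorem 2 from a contraction inequality that uses only the outer constant and the Rademacher rate of the inner class. The next example shows that such an inequality can lose exponentially.

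**Proposition 1.** *For each integer $D\ge1$, there is a family of modules with $\kappa(m)\le C\sqrt{\log(2D)/m}$ that shatters $D$ inputs with margin $1/2$ when the linear scores are replaced by thresholds $\mathbf 1[s_v\le\theta]$, $\theta\in\mathbb R$.*

Thresholds have Rademacher complexity $O(m^{-1/2})$. Even so, the constant of the composite class is at least $\sqrt D/2$, while that of the modules is $O(\sqrt{\log(2D)})$.

## 5 Related Works

**PAC-Bayes.** Gaussian perturbation was used for linear margin bounds in [4, 5], whose argument we follow in Corollary 2. It was extended to deep networks [2], GNNs [3] and heterogeneous models [1]. Recent refinements adapt the noise to the network or the graph [17, 18]. These works give sufficient conditions. Livni and Moran [16] show that PAC-Bayes bounds cannot explain the learnability of thresholds. Their setting has no margin, so it is consistent with Corollary 2.

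**Pooling and composition.** The closest work is that of Sabato and Tishby [11]. They prove upper bounds that are polylogarithmic in the number of pooled scores, and lower bounds for Boolean pooling rules with many sensitive coordinates. The encoding in Lemma 2 adapts the construction in their Theorem 7. Vardi, Shamir and Srebro [12] give norm-based upper and lower bounds for max pooling. General contraction and aggregation bounds [13, 14] depend on the arity, and Maurer's chain rule [15] uses Euclidean Lipschitz and Gaussian complexity parameters of the outer class. Continuity across input sizes is used as a sufficient condition in [22]. We know of no earlier result that bounds the noise response of every module by its own capacity, independently of arity.

**Block sensitivity.** Lemma 3 passes from perturbations with bounded overlap to random perturbations with small marginals. This parallels the relation between block sensitivity and its fractional version [19, 20], and the Kalton–Roberts theorem on submeasures [21]. Our proof does not use those results.

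## 6 Conclusion, Broader Implications, and Limitations

For fixed modules on learned linear scores, polynomially decaying worst-case capacity and stability under weight noise are equivalent up to a logarithm. This justifies perturbation analysis as a test of such architectures, including persistence layers with learned filtrations. It also allows guarantees for separate layers to be combined.

The converse is a worst-case statement over features of arbitrary dimension. A module that is sensitive to noise may still generalize in low dimension or on a particular distribution. The modules are fixed, so a trained head needs its own complexity term. With $q$ channels we lose a factor $q$ in the norm, and we do not claim a width-free converse for trained matrix layers. Part (ii) of Theorem 1 is vacuous when its series diverges, and we do not know whether its logarithm is necessary.

## References

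[1] K. Brilliantov, A. H. Souza, V. Garg. Compositional PAC-Bayes: Generalization of GNNs with persistence and beyond. NeurIPS, 2024.

[2] B. Neyshabur, S. Bhojanapalli, N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.

[3] R. Liao, R. Urtasun, R. Zemel. A PAC-Bayesian approach to generalization bounds for graph neural networks. ICLR, 2021.

[4] J. Langford, J. Shawe-Taylor. PAC-Bayes & margins. NeurIPS, 2002.

[5] D. McAllester. Simplified PAC-Bayesian margin bounds. COLT, 2003.

[6] A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

[7] M. Carrière, F. Chazal, Y. Ike, T. Lacombe, M. Royer, Y. Umeda. PersLay: A neural network layer for persistence diagrams and new graph topological signatures. AISTATS, 2020.

[8] C. Hofer, F. Graf, B. Rieck, M. Niethammer, R. Kwitt. Graph filtration learning. ICML, 2020.

[9] J. Immonen, A. H. Souza, V. Garg. Going beyond persistent homology using persistent homology. NeurIPS, 2023.

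[10] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM, 1997.

[11] S. Sabato, N. Tishby. Multi-instance learning with any hypothesis class. JMLR, 2012.

[12] G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. NeurIPS, 2022.

[13] D. Foster, A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

[14] I. Attias, A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. JMLR, 2024.

[15] A. Maurer. A chain rule for the expected suprema of Gaussian processes. Theoret. Comput. Sci., 2016.

[16] R. Livni, S. Moran. A limitation of the PAC-Bayes framework. NeurIPS, 2020.

[17] X. Yi, G. Jin, X. Huang, S. Jin. Towards a unified PAC-Bayesian framework for norm-based generalization bounds. arXiv:2601.08100, 2026.

[18] X. Yi. Topology-aware PAC-Bayesian generalization analysis for graph neural networks. arXiv:2604.10553, 2026.

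[19] N. Nisan. CREW PRAMs and decision trees. SIAM J. Comput., 1991.

[20] J. Gilmer, M. Saks, S. Srinivasan. Composition limits and separating examples for some Boolean function complexity measures. Combinatorica, 2016.

[21] N. J. Kalton, J. W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. Trans. AMS, 1983.

[22] E. Levin, Y. Ma, M. Díaz, S. Villar. On transferring transferability: Towards a theory for size generalization. arXiv:2505.23599, 2025.

## A Proof of the main theorem

### A.1 Proof of Theorem 1(i)

We may assume that $m$ is an integer. Suppose that $m$ inputs are shattered with margin $\gamma>4\omega_G(\sigma)$ by weights $w_y$ of norm at most $B$. Draw $y$ uniformly and put $Y=w_y+\sigma u$. Comparison with $\mathcal N(0,\sigma^2I)$ bounds the mutual information:

$$I(y;Y)\le\frac{B^2}{2\sigma^2}.$$

Estimate $y_i$ by the sign of $h_Y(x^i)-z_i$. An error requires $|h_Y(x^i)-h_{w_y}(x^i)|\ge\gamma$, which has probability at most $1/4$ by Markov's inequality. Let $H$ be the binary entropy in nats. Fano's inequality for each bit gives

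$$I(y;Y)\ge m\big(\log2-H(1/4)\big)>m/8.$$

Hence $m<4B^2/\sigma^2$, a contradiction. □

For the rest of this appendix, fix $\Phi\in\mathcal M$ of arity $n$. All score vectors lie in $[0,1]^n$.

### A.2 Perturbations with bounded overlap

**Lemma 2.** *Let $0<r\le2$, and let $f,f^1,\dots,f^K$ satisfy $\sum_s(f^s_v-f_v)^2\le r^2$ for every $v$. Let $k\ge1$ be an integer.*

*(a) At most $2(2^k-2)$ indices $s$ satisfy $|\Phi(f^s)-\Phi(f)|>2\kappa(k/r^2)$.*

*(b) Any $g,g'$ with $\|g-g'\|_\infty\le r$ satisfy $|\Phi(g)-\Phi(g')|\le2\lceil\sqrt k\rceil\,\kappa(k/r^2)$.*

*(c) If $K\ge2$, then $\frac1K\sum_s|\Phi(f^s)-\Phi(f)|\le4\kappa\big(\log_2K/(4r^2)\big)$.*

*Proof.* (a) Suppose otherwise. Then $2^k-1$ of the values $\Phi(f^s)$ lie on the same side of $\Phi(f)$, at distance at least $2\gamma$, for some $\gamma>\kappa(k/r^2)$. Index these vectors by the nonzero strings $s\in\{0,1\}^k$.

Let $b=\lceil r^{-2}\rceil$. Take orthonormal vectors $e_0$ and $e_{\beta,s}$ for $\beta\in[b]$ and $s\in\{0,1\}^k$. For each $(\beta,i)\in[b]\times[k]$, define an input with module $\Phi$ and features

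$$x_v^{\beta,i}=\frac1{\sqrt2}\Big(f_ve_0+\frac1r\sum_{s:\,s_i=1}(f^s_v-f_v)\,e_{\beta,s}\Big).$$

These features have norm at most one. For strings $\tau_1,\dots,\tau_b\in\{0,1\}^k$, set

$$w_\tau=\sqrt2\Big(e_0+r\sum_\beta e_{\beta,\tau_\beta}\Big).$$

Then $\|w_\tau\|_2^2=2(1+br^2)\le2(2+r^2)\le12$. On input $(\beta,i)$, the score vector is $f^{\tau_\beta}$ if the $i$th bit of $\tau_\beta$ is one, and $f$ otherwise. Thus $bk\ge k/r^2$ inputs are shattered with margin $\gamma$ at norm $4$. This contradicts the choice of $\gamma$.

(b) Split the segment from $g$ to $g'$ into $p=\lceil\sqrt k\rceil$ equal pieces. Apply (a) to each piece, with one vector, radius $r/p$, and $1$ in place of $k$. Each piece changes $\Phi$ by at most $2\kappa(p^2/r^2)\le2\kappa(k/r^2)$.

(c) Take $k=\max\{1,\lfloor\frac12\log_2K\rfloor\}$, so that $k\ge\frac14\log_2K$. If $k=1$, part (a) leaves no exceptional index. If $k\ge2$, then $K\ge4^k$, and the exceptional indices form a fraction at most $2^{1-k}$. Bound their contribution by (b). The average is at most

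$$\big(2+2^{2-k}\lceil\sqrt k\rceil\big)\kappa(k/r^2)\le4\kappa(k/r^2).\qquad\square$$

### A.3 Rare perturbations

**Lemma 3.** *Let $0<a\le1$, and let $k\ge1$ be an integer. Suppose that $f$ is fixed and $f'$ is random, with $\|f'-f\|_\infty\le a$ and $\mathbb P(f'_v\ne f_v)\le4^{-k}$ for every $v$. Then*

$$\mathbb E|\Phi(f')-\Phi(f)|\le4\sum_{i\ge0}\kappa\Big(\frac{2^ik}{16a^2}\Big).$$

*Proof.* For fixed $\Phi$ and $a$, let $S(k)$ be the supremum of the left side over all admissible $f$ and $f'$. A union bound gives $S(k)\le n4^{-k}$.

Take $K=2^k$ independent copies $f^1,\dots,f^K$ of $f'$. Call $v$ *crowded* if at least five copies differ from $f$ at $v$. Obtain $g^s$ from $f^s$ by resetting each crowded coordinate $v$ to $f_v$. Then $\sum_s(g^s_v-f_v)^2\le4a^2$ for every $v$. Exchangeability and Lemma 2(c) give

$$\mathbb E|\Phi(g^1)-\Phi(f)|\le4\kappa\Big(\frac k{16a^2}\Big).$$

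Now condition on $f^1$. We have $\|g^1-f^1\|_\infty\le a$. The two vectors differ at $v$ only if at least four other copies move $v$, which has probability at most $(K4^{-k})^4=4^{-2k}$. Hence $\mathbb E|\Phi(g^1)-\Phi(f^1)|\le S(2k)$, and

$$S(k)\le4\kappa\Big(\frac k{16a^2}\Big)+S(2k).$$

Iterate this inequality. The remainder $S(2^ik)\le n4^{-2^ik}$ tends to zero. □

### A.4 Nested batches

Let $\sigma=m^{-1/2}$, and let $f'$ be a $\sigma$-perturbation of $f$. Let $X^1,X^2,\dots$ be independent copies of $f'-f$. Put $N_0=1$ and, for $j\ge1$,

$$N_j=2^{4^{j+2}},\qquad p_j=N_j^{-2},\qquad a_j=\sigma\sqrt{2\log(2/p_j)}.$$

For $j\ge1$ we then have $N_{j+1}=N_j^4$, $a_j\le7\sigma2^j$, and $\mathbb P(|X^t_v|>a_j)\le p_j$.

Call coordinate $v$ *regular at level $j\ge1$* if

$$\#\{t\le N_j:|X^t_v|>a_i\}\le(1+2^{-j})\,p_iN_j\quad\text{for every }1\le i\le j.$$

For $i=j$ the right side is less than one. Regularity at level $j$ therefore implies $|X^t_v|\le a_j$ for all $t\le N_j$.

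Let $\mathcal G_j$ be the $\sigma$-field generated by the unordered multiset $\{X^1,\dots,X^{N_j}\}$ and the sequence $(X^t)_{t>N_j}$. Let $\mathcal G'_j$ be generated by $\mathcal G_j$ and $X^1$. Given $\mathcal G_j$, the first $N_j$ vectors are in uniformly random order. Given $\mathcal G'_j$, the same holds for $X^2,\dots,X^{N_j}$.

For fixed $v$ and $j\ge1$, write $Z_i=\#\{2\le t\le N_j:|X^t_v|>a_i\}$. Let $E_j(v)$ be the event

$$Z_j\ge1\quad\text{or}\quad Z_i+1>(1+2^{-j})p_iN_j\ \text{ for some }1\le i<j.$$

If $v$ is irregular at level $j$, then $E_j(v)$ occurs or $|X^1_v|>a_j$.

**Lemma 4.** *Let $j\ge1$. On the event that $v$ is regular at level $j+1$,*

$$\mathbb P\big(E_j(v)\mid\mathcal G'_{j+1}\big)\le\tfrac12N_j^{-1/4},\qquad\mathbb P\big(v\text{ is irregular at level }j\mid\mathcal G_{j+1}\big)\le N_j^{-1/4}.$$

*Both bounds also hold without conditioning.*

*Proof.* Write $N=N_j$ and $M=N_{j+1}$. Regularity at level $j+1$ is $\mathcal G_{j+1}$-measurable. On this event, and given $\mathcal G'_{j+1}$, each $Z_i$ with $i\le j$ is hypergeometric, with mean at most

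$$(1+2^{-j-1})\,p_iM\,\frac{N-1}{M-1}\le(1+2^{-j-1})\,p_iN.$$

Its variance is at most its mean, and hence at most $2p_iN$. Markov's inequality bounds the probability of $Z_j\ge1$ by $2/N$.

For $i<j$, we have $p_iN\ge N^{1/2}\ge2^{j+2}$. The inequality defining $E_j(v)$ therefore requires $Z_i$ to exceed its mean by at least

$$2^{-j-1}p_iN-1\ge2^{-j-2}p_iN.$$

By Chebyshev's inequality, this has probability at most $2\cdot4^{j+2}N^{-1/2}$. Summing over the $j$ conditions gives

$$\mathbb P\big(E_j(v)\mid\mathcal G'_{j+1}\big)\le2j\,4^{j+2}N^{-1/2}\le\tfrac12N^{-1/4},$$

because $N^{1/4}=2^{4^{j+1}}\ge4j\,4^{j+2}$.

For the second bound, average over $X^1$ and add

$$\mathbb P\big(|X^1_v|>a_j\mid\mathcal G_{j+1}\big)\le2p_j\le\tfrac12N^{-1/4}.$$

Without conditioning, $Z_i$ is binomial with mean at most $p_iN$, and the same estimates apply. □

### A.5 Proof of Theorem 1(ii)

**The two paths.** By Lemma 4 and the Borel–Cantelli lemma, each coordinate is almost surely irregular at only finitely many levels. Let $J(v)$ be the last such level, or $0$ if there is none.

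Let $Y_j(v)$ be the number of largest absolute value among $X^1_v,\dots,X^{N_j}_v$, with ties resolved in favor of the positive number. In particular, $Y_0(v)=X^1_v$. For $j\ge0$, define

$$g_j(v)=f_v+\begin{cases}Y_{J(v)}(v)&J(v)\ge j,\\0&J(v)<j,\end{cases}\qquad g'_j(v)=f_v+\begin{cases}Y_{J(v)}(v)&J(v)\ge j,\\X^1_v&J(v)<j.\end{cases}$$

These vectors lie in $[0,1]^n$, and $g_0=g'_0$. For all large $j$, we have $g_j=f$ and $g'_j=f+X^1$. Hence, almost surely,

$$|\Phi(f+X^1)-\Phi(f)|\le\sum_{j\ge0}\Big(|\Phi(g_j)-\Phi(g_{j+1})|+|\Phi(g'_j)-\Phi(g'_{j+1})|\Big).\tag{1}$$

Regularity at a level $i$ and the value $Y_i$ are symmetric functions of the first $N_i$ copies. It follows that $g_{j+1}$ is $\mathcal G_{j+1}$-measurable and $g'_{j+1}$ is $\mathcal G'_{j+1}$-measurable.

**Each step is bounded.** At step $j$, either path changes coordinate $v$ only if $J(v)=j$. Such a coordinate is regular at level $j+1$, so $|Y_j(v)|$ and $|X^1_v|$ are at most $a_{j+1}$. The change is therefore at most

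$$\min\{1,2a_{j+1}\}\le\min\{1,28\sigma2^j\}.$$

For $j=0$, we have $g'_0=g'_1$ and $\|g_0-g_1\|_\infty\le\min\{1,14\sigma\}$. By Lemma 2(b) with $k=1$, this step contributes at most $2\kappa(m/196)$.

**Each later step is conditionally rare.** Let $j\ge1$. A change in the first path requires $v$ to be regular at level $j+1$ and irregular at level $j$. Given $\mathcal G_{j+1}$, this has probability at most $N_j^{-1/4}$ by Lemma 4.

A change in the second path requires in addition that $Y_j(v)\ne X^1_v$. We claim that it forces $E_j(v)$. If regularity fails for some $i<j$, this is immediate. If it fails for $i=j$, then $|Y_j(v)|>a_j$. Since $Y_j(v)\ne X^1_v$, that value comes from a copy with $t\ge2$, and so $Z_j\ge1$. Given $\mathcal G'_{j+1}$, a change therefore has probability at most $N_j^{-1/4}$.

**Summing the steps.** We have $N_j^{-1/4}=4^{-k}$ for $k=2\cdot4^j$. Apply Lemma 3 conditionally, with base point $g_{j+1}$ or $g'_{j+1}$ and with $a=\min\{1,28\sigma2^j\}$. Since

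$$\frac k{16a^2}=\max\Big\{\frac{4^j}8,\frac m{6272}\Big\}\ge2^{-13}\max\{4^j,m\},$$

taking expectations in (1) gives

$$\mathbb E|\Phi(f')-\Phi(f)|\le8\sum_{j\ge0}\sum_{i\ge0}\kappa\big(2^{i-13}\max\{4^j,m\}\big).$$

Group the pairs $(i,j)$ by the integer $h\ge0$ for which $2^hm\le2^i\max\{4^j,m\}<2^{h+1}m$. Within a group, each $j$ occurs at most once and satisfies $4^j<2^{h+1}m$. The group thus has at most $(h+3+\log_2m)/2$ terms, each at most $\kappa(2^{h-13}m)$. Summing over $h$ and taking the supremum over $\Phi$, $f$ and $f'$ proves (ii). □

## B Proofs of the composition results

We first convert the expected response into a tail bound.

**Lemma 5.** *Let $\Phi\in\mathcal M$, let $f'$ be a $\sigma$-perturbation of $f$, and let $\lambda\ge1$. Then*

$$\mathbb P\big(|\Phi(f')-\Phi(f)|>\omega(\sigma\sqrt\lambda)\big)\le2^{1-\lambda}.$$

*Proof.* Suppose that this event, call it $E$, has larger probability. Since $\min\{1,x\}\le x^{1/\lambda}$,

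$$\mathbb P(|f'_v-f_v|>\theta\mid E)\le\min\big\{1,2^\lambda e^{-\theta^2/(2\sigma^2)}\big\}\le2e^{-\theta^2/(2\sigma^2\lambda)}.$$

Given $E$, the vector $f'$ is thus a $\sigma\sqrt\lambda$-perturbation. Its expected response exceeds $\omega(\sigma\sqrt\lambda)$, a contradiction. □

*Proof of Theorem 2.* Put $\eta_\ell(\sigma)=CA_\ell\,\sigma\log(e+1/\sigma)$, with $C\ge1$ large enough. Every module in $\mathcal M_\ell$ has $\omega(\sigma)\le\eta_\ell(\sigma)$. For $\sigma\le1$ this follows from Corollary 1, and for $\sigma\ge1$ from $\omega\le1$. Also, $\eta_\ell(\sigma\sqrt\lambda)\le\sqrt\lambda\,\eta_\ell(\sigma)$ for $\lambda\ge1$.

Suppose that the input to layer $\ell$ undergoes a $\sigma$-perturbation, and write $\eta=\eta_\ell(\sigma)$. Every tuple of its coordinates then also undergoes a $\sigma$-perturbation. For $\theta\ge\eta$, apply Lemma 5 with $\lambda=\theta^2/\eta^2$. Each output coordinate moves by more than $\theta$ with probability at most

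$$2\cdot2^{-\theta^2/\eta^2}\le2e^{-\theta^2/(2\eta^2)}.$$

For $\theta<\eta$, the right side exceeds one. The output of the layer therefore undergoes an $\eta$-perturbation.

Set $\sigma_0=\sigma$ and $\sigma_\ell=\eta_\ell(\sigma_{\ell-1})$. By induction, $f^\ell$ undergoes a $\sigma_\ell$-perturbation, and the expected response of the last layer is at most $\sigma_L$. Since every $\sigma_\ell\ge\sigma$, all the logarithms are at most $\log(e+1/\sigma)$. This proves the bound on $\omega$. The bound on $\kappa_B$ follows from Theorem 1(i) with $\sigma=2B/\sqrt m$. □

*Proof of Proposition 1.* Assign one score to each internal node of a complete binary tree of depth $D$. Give the right edge out of $v$ the weight $(2f_v-1)_+$ and the left edge the weight $(1-2f_v)_+$. The weight of a leaf is the minimum edge weight on its path from the root.

Let $P(f)$ be the path that turns right exactly when $f_v\ge1/2$. Only its leaf can have positive weight. Number the leaves $0,\dots,2^D-1$ from left to right. For $i\in[D]$, let $\Phi_i(f)$ be the total weight of the leaves whose $i$th bit is one. We claim that

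$$|\Phi_i(f')-\Phi_i(f)|\le2\max_{v\in P(f)}|f'_v-f_v|.$$

If $P(f')=P(f)$, this is clear. Otherwise the paths separate at a node $v\in P(f)$ where $f_v$ and $f'_v$ lie on opposite sides of $1/2$. Both $\Phi_i(f)$ and $\Phi_i(f')$ then lie in $[0,2|f'_v-f_v|]$, which proves the claim.

The maximum runs over $D$ fixed coordinates, so $\omega(\sigma)\le C\sigma\sqrt{\log(2D)}$. Theorem 1(i) gives the bound on $\kappa$.

Finally, let $s_v$ be the number of the leftmost leaf in the right subtree of $v$. For $\theta\in\{0,\dots,2^D-1\}$, the scores $\mathbf 1[s_v\le\theta]$ lead to leaf $\theta$ with weight one. Hence $\Phi_i$ returns the $i$th bit of $\theta$, and the $D$ inputs $(\Phi_i,(s_v)_v)$ are shattered with margin $1/2$. □

## C Proofs of corollaries

*Proof of Corollary 1.* The hypothesis gives $\kappa(m)\le Am^{-\alpha}$ for all real $m>0$. Substitute this into Theorem 1(ii) and use $\sum_h(h+1)2^{-\alpha h}<\infty$. The remaining inequalities follow from Theorem 1(i), first with $B=4$ and $\sigma=m^{-1/2}$, and then with $\sigma=2B/\sqrt m$. □

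*Proof of Corollary 2.* Corollary 1 gives $\omega(\rho)\le C_\alpha A\rho^{2\alpha}\log(e/\rho)$ for $\rho\le1$. We can therefore choose $\rho$ such that

$$\omega(\rho)\le\frac\gamma2,\qquad\rho^{-2}\le C_\alpha\Big(\frac A\gamma\log\frac{eA}\gamma\Big)^{1/\alpha}.$$

Set $\sigma=\rho/\sqrt{\log_2(2m)}$, $P=\mathcal N(w_0,\sigma^2I)$ and $Q=\mathcal N(w,\sigma^2I)$. By Lemma 5 with $\lambda=\log_2(2m)$, the noise changes the logit of each input by more than $\gamma/2$ with probability at most $1/m$. Consequently,

$$L_0(w)\le\mathbb E_QL_{\gamma/2}+\frac1m,\qquad\mathbb E_Q\hat L_{\gamma/2}\le\hat L_\gamma(w)+\frac1m.$$

Apply Lemma 1 to the loss with margin $\gamma/2$, using $\mathrm{KL}(Q\|P)=\|w-w_0\|_2^2/(2\sigma^2)$. □

*Proof of Corollary 3.* By Kruskal's algorithm, $(|V|-1)\Phi_G(f)$ is the minimum weight of a spanning tree.

**Upper bound.** Root any spanning tree and assign each of its edges to the child endpoint. This gives

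$$(|V|-1)\,|\Phi_G(f')-\Phi_G(f)|\le\sum_v\max_{e\ni v}|f'_e-f_e|.$$

Under a $\sigma$-perturbation, the term for $v$ has expectation at most $C\sigma\sqrt{\log(2\deg v)}$. Thus $\omega(\sigma)\le C\sigma\Lambda(G)$, and Theorem 1(i) gives $A(G)\le C\Lambda(G)$.

**Lower bound.** Take $f\equiv1$ and $\sigma=(\log(4\Delta))^{-1/2}\le1$. Each vertex $v$ chooses a uniformly random incident edge and proposes to lower it by $b_v=\sigma\sqrt{\log(2\deg v)}\le1$. Obtain $f'$ by lowering each edge by the largest proposal it receives.

If $b_v>\theta$, then $1/\deg v<2e^{-\theta^2/\sigma^2}$. Each edge is therefore lowered by more than $\theta$ with probability at most

$$\min\{1,4e^{-\theta^2/\sigma^2}\}\le2e^{-\theta^2/(2\sigma^2)}.$$

So $f'$ is a $\sigma$-perturbation.

The total decrease on the chosen edges is at least $\frac12\sum_vb_v$. Each component they form contains at most one cycle, which has length at least three. Deleting the least-lowered edge of each cycle leaves a forest that carries at least two thirds of the decrease. Extending this forest to a spanning tree shows that

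$$\Phi_G(f)-\Phi_G(f')\ge\frac{\sigma\Lambda(G)}3.$$

Corollary 1 now gives $\sigma\Lambda(G)/3\le CA(G)\,\sigma\log(e/\sigma)$. Since $\log(e/\sigma)\le C\log\log(16\Delta)$, the lower bound follows. □
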